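\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Gb}{\overline{G}}
\allowdisplaybreaks

\title{Overlap Times in Tandem Queues: Many Stations, Groups of Customers and General Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the times that a fixed group of $r\ge2$ customers spends together in the stations of an infinite server tandem queue. The service times are independent, and the arrival times are arbitrary but independent of them. For exponential stations with arbitrary rates, we find the joint distribution of the overlap times at any set of stations. This extends the two station, two customer theorem of Gao and Pender and proves their conjecture. For identical stations with a general service distribution, we find the asymptotics of the joint tail over many consecutive stations, assuming a density, and over widely separated stations, assuming a nonlattice distribution with finite variance. Finally, for identical stations with any non-deterministic service distribution, we determine when the group overlaps at infinitely many stations. Almost surely two customers do, four or more do not, and three do exactly when an explicit series of truncated moments diverges.
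\end{abstract}

\section{Introduction}

In a tandem queue every customer visits the same stations in the same order. The overlap time of several customers at a station is the length of time during which all of them are present there. Overlap times measure the opportunity for interaction, and they have been used to model the transmission of infection in service facilities \cite{kang,newman}. When each station has infinitely many servers, customers can overtake one another, so a group may separate and meet again many times along the line.

Most results on overlap times concern one station. Palomo and Pender found the distribution in the infinite server queue, first for a pair of customers \cite{pp1} and then for batches and larger groups \cite{pp2}. Ko and Xu \cite{koxu} treat time varying many server queues, and Dimitriou \cite{dimitriou} treats queues with dependence.

The closest earlier work is that of Gao and Pender \cite{gp}. They consider Poisson arrivals of rate $\lambda$ and two exponential stations with the same rate $\mu$. Their main theorem \cite[Theorem 3.1]{gp} states that the overlap times of two customers who are $k$ arrivals apart satisfy
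\begin{equation}\label{eq:gp}
\PP\left(O^{(1)}>x,\ O^{(2)}>y\right)=\frac{e^{-2\mu(x+y)}}{2}\left(\frac{\lambda}{\lambda+\mu}\right)^k .
\end{equation}
For $N$ identical stations they conjecture that
\begin{equation}\label{eq:conj}
\PP\left(O^{(1)}>x_1,\dots,O^{(N)}>x_N\right)=\frac{e^{-2\mu(x_1+\dots+x_N)}}{2^{N-1}}\left(\frac{\lambda}{\lambda+\mu}\right)^k .
\end{equation}
They also ask about non-identical stations and about general arrival and service processes. We know of no later work that answers these questions.

In this paper, we follow the vector of leads that the customers hold over the last member of their group. This vector is a random walk indexed by the stations. With exponential service it regenerates at each overlap, which gives the whole joint distribution by a short argument. With general service this regeneration is no longer available, and we use spectral and Fourier methods.

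\subsection{Connection to Competing Growth Processes}

The position of a customer is a counting process, and an overlap is a tie between $r$ such processes. With exponential service they form the continuous time embedding of an urn model, due to Rubin \cite{davis}. Iyer \cite{iyer} and B\"aumler and Iyer \cite{bi} study leadership and rankings in such processes with general waiting times.

Parts of our last result, Theorem \ref{thm:criterion}, follow from known work. The case $r=2$ is the oscillation argument of \cite[Theorem 1.4]{iyer}. The case $r\ge4$ follows from the known $O(n^{-1/2})$ bound on the distance between successive convolution powers, see \cite{zaitsev}. With finite variance, the case $r=3$ reflects the recurrence of planar random walks \cite{polya,cf}. The new part is the exact condition for $r=3$ without moment assumptions. It differs from recurrence of the lead vector, since three customers can overlap infinitely often while that vector tends to infinity.

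\subsection{Contributions of the Paper}
\begin{itemize}
\item For exponential stations we derive the joint distribution of the overlap times for any set of stations, any rates, any group size and any arrival times independent of service (Theorem \ref{thm:exp}). Both \eqref{eq:gp} and \eqref{eq:conj} are special cases. For a pair and equal rates we also derive the distribution of the total overlap time (Theorem \ref{thm:sum}).
\item For identical stations with a service density, we show that the joint tail over $N$ consecutive stations, at a common attainable threshold, is asymptotic to $C\rho^N$. At threshold zero, the exponential distribution uniquely minimizes $\rho$ among nondecreasing hazard rates and uniquely maximizes it among nonincreasing ones (Theorem \ref{thm:consec}).
\item For identical nonlattice stations with finite variance, we obtain an explicit asymptotic product form over widely separated stations (Theorem \ref{thm:far}).
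\item For identical stations with any non-deterministic service distribution, we give a necessary and sufficient condition for infinitely many overlaps. For three customers we also find the order of the mean number of overlaps (Theorem \ref{thm:criterion}).
\end{itemize}

\subsection{Organization of Paper}
Section \ref{sec:model} defines the model. Section \ref{sec:exp} treats exponential stations and Section \ref{sec:gen} treats general service times. Section \ref{sec:inf} concerns the infinite line. Examples are in Section \ref{sec:ex} and open questions in Section \ref{sec:concl}. The longer proofs are in the Appendix.

\section{Overlap Times in a Tandem Network}\label{sec:model}

\subsection{The Model}

The stations are numbered $1,2,\dots$, and each has infinitely many servers. A line of $N$ stations is obtained by ignoring the later ones. Fix $r\ge2$ customers with arrival times $A_1,\dots,A_r$, which may have any joint distribution. Customer $j$ has service time $S_j^{(i)}$ at station $i$, with distribution $G_i$ on $(0,\infty)$ and tail $\Gb_i=1-G_i$. Throughout the paper, the service times are independent of each other and of the arrival times.

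The departure times are $D_j^{(0)}=A_j$ and $D_j^{(i)}=D_j^{(i-1)}+S_j^{(i)}$. The overlap time of the group at station $i$ is
\[
O^{(i)}=\Big(\min_j D_j^{(i)}-\max_j D_j^{(i-1)}\Big)^+ .
\]
For $r=2$ this is the definition in \cite{gp}. We say that the group overlaps at station $i$ if $O^{(i)}>0$, and we let $Z_N$ be the number of such stations among the first $N$.

\subsection{The Lead Vector}

For $y\in\RR^r$ let $\Lambda(y)_j=\max_l y_l-y_j$. The lead vector after station $i$ is $W^{(i)}=\Lambda(D^{(i)})$. It takes values in $\mathcal W=\{w\in[0,\infty)^r:\min_j w_j=0\}$, and we write $|w|=\max_j w_j$. Subtracting $\max_j D_j^{(i-1)}$ from all departure times gives
\begin{equation}\label{eq:rec}
W^{(i)}=\Lambda\big(S^{(i)}-W^{(i-1)}\big),\qquad
O^{(i)}=\Big(\min_j\big(S_j^{(i)}-W_j^{(i-1)}\big)\Big)^+ .
\end{equation}
Let $\mathcal F_i$ be generated by the arrival times and the service times at stations $1,\dots,i$. For $x\ge0$, it follows from \eqref{eq:rec} that
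\begin{gather}
\PP\big(O^{(i)}>x\mid\mathcal F_{i-1}\big)=\prod_{j=1}^r\Gb_i\big(x+W_j^{(i-1)}\big),\label{eq:one}\\
|W^{(i)}|<\max_j S_j^{(i)}-x\quad\text{on the event }\{O^{(i)}>x\}.\label{eq:spread}
\end{gather}
For $i=1$, equation \eqref{eq:one} is the one station formula of \cite[Theorem 4.1]{pp2}.

We identify $\mathcal W$ with $\RR^{r-1}$ through the coordinates $(w_r-w_j)_{j<r}$. Then $|\cdot|$ is a norm, and $W^{(i)}$ is a random walk with steps $(S_j^{(i)}-S_r^{(i)})_{j<r}$. We write $\PP_w$ and $\EE_w$ when $W^{(0)}=w$.

\section{Exponential Stations with Arbitrary Rates}\label{sec:exp}

In this section, $G_i$ is exponential with rate $\mu_i>0$.

\subsection{The Joint Distribution}

For $i\le n$, let $\pi_{i,n}(t)$ be the probability that a customer who enters station $i$ at time $0$ is in station $n$ at time $t$, with $\pi_{i,n}(t)=0$ for $t<0$. Thus $\mu_n\pi_{i,n}$ is the density of a sum of independent exponentials with rates $\mu_i,\dots,\mu_n$. Define
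\[
v_n=r\mu_n\int_{\RR}\EE\Big[\prod_{j=1}^r\pi_{1,n}(t-A_j)\Big]dt,\qquad
u_{i,n}=r\mu_n\int_0^\infty\pi_{i,n}(t)^r\,dt .
\]

\begin{theorem}\label{thm:exp}
Suppose that the stations are exponential. For any stations $i_1<\dots<i_m$ and any $x_1,\dots,x_m\ge0$,
\begin{equation}\label{eq:main}
\PP\left(O^{(i_1)}>x_1,\dots,O^{(i_m)}>x_m\right)
=v_{i_1}\Big(\prod_{\ell=2}^m u_{i_{\ell-1},i_\ell}\Big)\exp\Big(-r\sum_{\ell=1}^m\mu_{i_\ell}x_\ell\Big).
\end{equation}
Consequently, given the set of stations at which the group overlaps, the overlap times at those stations are independent exponentials with rates $r\mu_i$.
\end{theorem}

\begin{proof}
By \eqref{eq:one}, $\PP(O^{(n)}>x)=e^{-r\mu_nx}\,\PP(O^{(n)}>0)$. Integrating over $x$ gives $\PP(O^{(n)}>0)=r\mu_n\EE[O^{(n)}]$. The overlap time is the integral over $t$ of the indicator that all $r$ customers are in station $n$, and the customers move independently given their arrival times. Hence $\PP(O^{(n)}>x)=v_ne^{-r\mu_nx}$, which is the case $m=1$. In the same way, a group that enters station $i$ simultaneously has $O^{(n)}>x$ with probability $u_{i,n}e^{-r\mu_nx}$.

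The event $\{O^{(i)}>x\}$ says that $S_j^{(i)}>x+W_j^{(i-1)}$ for every $j$. Given this event and $\mathcal F_{i-1}$, the excesses $S_j^{(i)}-W_j^{(i-1)}-x$ are independent exponentials with rate $\mu_i$. Adding a constant to all coordinates does not change $\Lambda$. By \eqref{eq:rec}, the conditional law of $W^{(i)}$ is therefore the unconditional law of $\Lambda(S^{(i)})$. This is the law of $W^{(i)}$ for a group that enters station $i$ simultaneously. Thus, for $B\in\mathcal F_{i-1}$, $n>i$ and $y\ge0$,
\[
\PP\big(B,\ O^{(i)}>x,\ O^{(n)}>y\big)=\PP\big(B,\ O^{(i)}>x\big)\,u_{i,n}e^{-r\mu_ny}.
\]
Induction on $m$ proves \eqref{eq:main}.

The probabilities in \eqref{eq:main} determine the law of a sequence of nonnegative random variables. They are unchanged if each $O^{(i)}$ is replaced by $\mathbf 1\{O^{(i)}>0\}E_i$, where the $E_i$ are new independent exponentials with rates $r\mu_i$. This proves the last statement.
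\end{proof}

\subsection{The Marginal Distribution and the Constants}

The marginal tail at station $n$ is $v_ne^{-r\mu_nx}$. We now evaluate the constants in the main cases. When $r=2$ we write $\Delta=|A_2-A_1|$.

\begin{proposition}\label{prop:const}
For every $r\ge2$,
\[
v_1=\EE\Big[e^{-\mu_1\sum_jW_j^{(0)}}\Big],\qquad
u_{i,i+1}=\prod_{j=1}^{r-1}\frac{j\mu_i}{j\mu_i+(r-j)\mu_{i+1}} .
\]
If all rates are equal, then $u_{i,i+d}=(rd)!\big/\big((d!)^r r^{rd}\big)$. If $r=2$ and the rates are distinct, then
\begin{equation}\label{eq:vn}
v_n=\sum_{\ell=1}^n\frac{\mu_\ell}{\mu_n}\,\EE\big[e^{-\mu_\ell\Delta}\big]\prod_{\substack{1\le m\le n\\ m\ne\ell}}\frac{\mu_m^2}{\mu_m^2-\mu_\ell^2},
\end{equation}
and $u_{i,n}$ is the same expression with $\Delta=0$ and both indices starting at $i$. Repeated rates are obtained by taking limits.
\end{proposition}

\begin{proof}
The value of $v_1$ follows from \eqref{eq:one}. A group that is together in station $i$ overlaps at station $i+1$ exactly when all its members leave station $i$ before any leaves station $i+1$. When $j$ members remain in station $i$ and the others are in station $i+1$, the next completion is at station $i$ with probability $j\mu_i/(j\mu_i+(r-j)\mu_{i+1})$. This gives $u_{i,i+1}$. For equal rates, $\pi_{i,i+d}(t)=e^{-\mu t}(\mu t)^d/d!$, and $u_{i,i+d}$ is a gamma integral.

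For $r=2$, Plancherel's identity gives
\[
v_n=\frac{1}{\pi\mu_n}\int_\RR\EE[\cos\omega\Delta]\prod_{\ell=1}^n\frac{\mu_\ell^2}{\mu_\ell^2+\omega^2}\,d\omega ,
\]
which is continuous in the rates. Expand the product in partial fractions in $\omega^2$ and use $\int_\RR\mu^2\cos(\omega t)(\mu^2+\omega^2)^{-1}d\omega=\pi\mu e^{-\mu|t|}$. This gives \eqref{eq:vn}.
\end{proof}

\begin{corollary}\label{cor:conj}
Suppose that the stations are exponential and that arrivals are Poisson with rate $\lambda$. For two customers who are $k$ arrivals apart and $x_1,\dots,x_N\ge0$,
\[
\PP\left(O^{(1)}>x_1,\dots,O^{(N)}>x_N\right)
=\left(\frac{\lambda}{\lambda+\mu_1}\right)^k\Big(\prod_{i=1}^{N-1}\frac{\mu_i}{\mu_i+\mu_{i+1}}\Big)e^{-2\sum_{i=1}^N\mu_ix_i}.
\]
In particular, the conjecture \eqref{eq:conj} is true.
\end{corollary}

\begin{proof}
Here $\Delta$ is a sum of $k$ independent exponentials with rate $\lambda$, so $v_1=(\lambda/(\lambda+\mu_1))^k$. Apply Theorem \ref{thm:exp} and Proposition \ref{prop:const}.
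\end{proof}

\subsection{Tail Distribution of Sum of Overlap Times}

\begin{theorem}\label{thm:sum}
Let $r=2$ and let all stations be exponential with rate $\mu$. Given $\Delta$, let $M$ be Poisson with mean $\mu\Delta$. Then for $t\ge0$,
\[
\PP\Big(\sum_{i=1}^NO^{(i)}>t\Big)=2e^{-2\mu t}\!\!\sum_{\substack{\ell,m\ge0\\ \ell+m<N}}\!\!\frac{(2\mu t)^\ell}{\ell!}\,\PP(M=m)\,\PP\big(\mathrm{Bin}(2N-1-\ell-m,\tfrac12)\ge N\big).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:exp}, the sum is Erlang with $Z_N$ phases of rate $2\mu$, given $Z_N$. Its tail is therefore $e^{-2\mu t}\sum_{\ell\ge0}\PP(Z_N>\ell)(2\mu t)^\ell/\ell!$.

When the later customer arrives, the number of services that the earlier one has completed in the infinite line is distributed as $M$. Suppose that it equals $m$. From then on, the difference between their positions, observed at service completions, is a simple symmetric random walk started at $m$. A visit to $0$ at step $s$ is an overlap at station $1+(s+m)/2$. Thus $Z_N>\ell$ exactly when visit number $\ell+1$ occurs by step $2N-2-m$.

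Each return to $0$ consists of one step followed by a passage over distance one. The time of visit number $\ell+1$ is therefore distributed as $\ell+\tau_{\ell+m}$, where $\tau_a$ is the passage time from $a$ to $0$. By the reflection principle,
\[
\PP(\tau_a\le2N-2-a)=2\,\PP\big(\mathrm{Bin}(2N-1-a,\tfrac12)\ge N\big),\qquad 0\le a<N .
\]
The left side vanishes for $a\ge N$. Taking $a=\ell+m$ proves the formula.
\end{proof}

\begin{remark}
For $N=2$, Poisson arrivals and $\alpha=\lambda/(\lambda+\mu)$, the tail is
\[
\alpha^ke^{-2\mu t}\left(1+\mu t+\tfrac12k(1-\alpha)\right).
\]
This corrects Theorem 3.3 in the November 2023 version of \cite{gp}, whose expression exceeds one at $t=0$ when $\alpha$ is close to one. The factor $1/2$ in \eqref{eq:gp} is lost there when the joint tail is differentiated.
\end{remark}

\subsection{Moments and Covariance}

Integrating \eqref{eq:main} gives all mixed moments. In particular, for integers $p\ge1$ and stations $i<n$,
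\[
\EE\big[(O^{(n)})^p\big]=\frac{p!\,v_n}{(r\mu_n)^p},\qquad
\mathrm{Cov}\big[O^{(i)},O^{(n)}\big]=\frac{v_i\,(u_{i,n}-v_n)}{r^2\mu_i\mu_n}.
\]

\section{Identical Stations with General Service Times}\label{sec:gen}

From now on all stations have the same service distribution $G$, and $S$ denotes a random variable with this distribution. For $x\ge0$ and bounded measurable $\phi$, let
\[
K_x\phi(w)=\EE_w\big[\phi(W^{(1)});\,O^{(1)}>x\big].
\]
The Markov property gives the exact expression
\begin{equation}\label{eq:transfer}
\PP\left(O^{(1)}>x_1,\dots,O^{(N)}>x_N\right)=\EE\big[(K_{x_1}\cdots K_{x_N}1)(W^{(0)})\big].
\end{equation}
For exponential service each $K_x$ has rank one. The two theorems below describe what remains of the product form \eqref{eq:main} for other distributions.

\subsection{Joint Tail Distribution at Consecutive Stations}

Let $\gamma_r=r!/r^r$. This is the value of $u_{i,i+1}$ for equal rates, and $\gamma_2=1/2$ is the constant in \eqref{eq:gp}. Let $s^*\le\infty$ be the right endpoint of the support of $G$. When $G$ has a density $f$, its hazard rate is $h=f/\Gb$ on $(0,s^*)$.

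\begin{theorem}\label{thm:consec}
Suppose that $G$ has a density, that $x\ge0$, and that $\PP(O^{(1)}>x)>0$.
\begin{enumerate}
\item There are $C>0$ and $\rho,\theta\in(0,1)$ such that, as $N\to\infty$,
\[
\PP\left(O^{(1)}>x,\dots,O^{(N)}>x\right)=C\rho^N\big(1+O(\theta^N)\big).
\]
The number $\rho$ is the largest eigenvalue of $K_x$. It does not depend on the arrival times.
\item Let $x=0$. If the hazard rate is nondecreasing, then for every $N$,
\[
\PP\left(O^{(1)}>0,\dots,O^{(N)}>0\right)\ge\gamma_r^{N-1}\,\PP\big(O^{(1)}>0\big),
\]
and $\rho>\gamma_r$ unless $G$ is exponential. If the hazard rate is nonincreasing, the same statements hold with both inequalities reversed.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:consec}.
\end{proof}

\subsection{Joint Tail Distribution at Separated Stations}

We call $G$ nonlattice if it is not concentrated on any set of the form $a+d\mathbb Z$.

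\begin{theorem}\label{thm:far}
Suppose that $G$ is nonlattice with finite variance $\sigma^2$, and define
\[
\Phi(x)=\frac{\sqrt r\;\Gb(x)\,\big(\EE[(S-x)^+]\big)^{r-1}}{(2\pi\sigma^2)^{(r-1)/2}} .
\]
Fix $m\ge1$ and $x_1,\dots,x_m\ge0$. Let $0=i_0<i_1<\dots<i_m$ vary so that every gap $i_\ell-i_{\ell-1}$ tends to infinity. Then
\[
\PP\left(O^{(i_1)}>x_1,\dots,O^{(i_m)}>x_m\right)\prod_{\ell=1}^m(i_\ell-i_{\ell-1})^{(r-1)/2}\longrightarrow\prod_{\ell=1}^m\Phi(x_\ell).
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:far}.
\end{proof}

Thus, given that they are positive, the overlap times at distant stations are asymptotically independent, with common tail $\Gb(x)\big(\EE[(S-x)^+]/\EE[S]\big)^{r-1}$.

\section{The Number of Overlaps in an Infinite Line}\label{sec:inf}

In this section, we assume only that $G$ is not a point mass. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$ or $N$.

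The function $\nu(t)=\EE[1\wedge(S/t)^2]$ is continuous, decreases from $1$ to $0$, and is strictly decreasing where it is less than $1$. For real $y>1$ we can therefore define $a(y)$ and $q(y)$ by
\[
\nu(a(y))=\frac1y,\qquad q(y)=\EE\left[1\wedge\frac{S}{a(y)}\right].
\]
The function $q$ is nonincreasing. A random variable $\xi\in[0,1]$ satisfies $\EE\xi^2\le\EE\xi\le(\EE\xi^2)^{1/2}$, so
\begin{equation}\label{eq:q}
y^{-1}\le q(y)\le y^{-1/2}.
\end{equation}

\subsection{Bounds on the Overlap Probability}

Let $\Sigma_n$ be the total service time of one customer at the first $n$ stations, and let
\[
\beta_n=\sup_t\PP(\Sigma_n\le t<\Sigma_{n+1}).
\]
If the group overlaps at station $n+1$, then at the instant when the last customer enters it, all the others are there. Condition on the entry time of customer $j$ and sum over $j$. This gives
\begin{equation}\label{eq:upper}
\sup_w\PP_w\big(O^{(n+1)}>0\big)\le r\beta_n^{r-1}.
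\end{equation}
The number $\beta_n$ is the Kolmogorov distance between the laws of $\Sigma_n$ and $\Sigma_{n+1}$. The known bound $\beta_n=O(n^{-1/2})$ does not decide the case $r=3$. Our main estimate refines it.

\begin{lemma}\label{lem:upper}
If $G$ is not a point mass, then $\beta_n\le Cn^{-1/4}q(\sqrt n)\le Cn^{-1/2}$ for all $n\ge2$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\begin{lemma}\label{lem:lower}
If $G$ is not a point mass, there is $L>0$ with the following properties.
\begin{enumerate}
\item For every $w$ there is $n$ such that $\PP_w(|W^{(n)}|\le L)>0$.
\item $\PP_w(O^{(n+1)}>0)\ge c\,q(n)^{r-1}$ for all $|w|\le L$ and $n\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $0<s_1<s_2$ in the support of $G$. Put $d=s_2-s_1$ and choose $L\in(d,s_2)$, so that $\Gb(L)>0$. Given $w$, let $k_j=\lfloor w_j/d\rfloor$ and $n=\max_jk_j$. With positive probability, each customer $j$ has $k_j$ service times within $\epsilon$ of $s_2$, followed by $n-k_j$ within $\epsilon$ of $s_1$. Then $|W^{(n)}|\le d+2n\epsilon$, which is at most $L$ for small $\epsilon$. This proves the first claim.

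For the second claim, label the customers so that $w_1=0$. Let $Y_j$ be the total service time of customer $j$ at the first $n$ stations. Up to a common shift, customer $j$ enters station $n+1$ at time $Y_j-w_j$. If
\[
0\le Y_1-Y_j<S_j^{(n+1)}-L\qquad\text{for all }j\ge2,
\]
then customer $1$ finds all the others in station $n+1$, and $O^{(n+1)}>0$. These $r-1$ events are independent and equally likely given $Y_1$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\PP_w\big(O^{(n+1)}>0\big)\ge\PP(0\le Y_1-Y_2<S-L)^{r-1},
\end{equation}
where $S$ is independent of $Y_1$ and $Y_2$.

Let $a=a(n)$. Since $\Gb(a)\le\nu(a)=1/n$, all summands of $Y_1$ are at most $a$ with probability at least $(1-1/n)^n\ge1/4$. The sum of the summands truncated at $a$ has variance at most $na^2\nu(a)=a^2$. By Chebyshev's inequality, $Y_1$ lies in a fixed interval of length $8a$ with probability at least $1/4-1/16=3/16$. For $0<s\le a$, cover this interval by at most $9a/s$ disjoint half-open intervals of length $s$. The Cauchy--Schwarz inequality gives $\PP(|Y_1-Y_2|<s)\ge cs/a$. By symmetry,
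\[
\PP(0\le Y_1-Y_2<S-L)\ge\frac ca\,\EE\big[(S-L)^+\wedge a\big].
\]
The last expectation is at least $\EE[(S-L)^+\wedge a(2)]>0$, and it is also at least $\EE[S\wedge a]-L$. Hence it is at least $c\,\EE[S\wedge a]=c\,a\,q(n)$. Substituting into \eqref{eq:jensen} finishes the proof.
\end{proof}

\subsection{A Necessary and Sufficient Condition}

\begin{theorem}\label{thm:criterion}
Suppose that the stations are identical and that $G$ is not a point mass. The probability that the $r$ customers overlap at infinitely many stations is one if
\[
\sum_{n=2}^\infty q(n)^{r-1}=\infty,
\]
and it is zero otherwise. The series diverges for $r=2$ and converges for $r\ge4$. For $r=3$ and all sufficiently large $N$,
\begin{equation}\label{eq:order}
c\sum_{n=2}^Nq(n)^2\le\EE[Z_N]\le C\sum_{n=2}^Nq(n)^2,
\end{equation}
where the constants depend on $G$ and on the law of the arrival times.
\end{theorem}

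\begin{proof}
The statements about the series for $r\ne3$ follow from \eqref{eq:q}.

For $r=2$, the random walk $D_1^{(n)}-D_2^{(n)}$ has symmetric nondegenerate steps, so it is almost surely unbounded in both directions. Hence there are infinitely many $n$ with $D_1^{(n-1)}\le D_2^{(n-1)}$ and $D_1^{(n)}>D_2^{(n)}$. For each of them $O^{(n)}=S_2^{(n)}>0$.

For $r\ge4$, inequality \eqref{eq:upper} and Lemma \ref{lem:upper} give $\PP(O^{(n+1)}>0)\le Cn^{-3/2}$, and the Borel--Cantelli lemma applies.

Now let $r=3$ and $H_N=\sum_{n=2}^Nq(n)^2$. For $k\ge2$, Lemma \ref{lem:upper} gives
\[
\sum_{k^2\le n<(k+1)^2}\beta_n^2\le C\,\frac{2k+1}{k}\,q(k)^2 .
\]
Together with \eqref{eq:upper}, this shows that $\sup_w\EE_w[Z_N]\le CH_N$. By Lemma \ref{lem:lower} and the monotonicity of $q$, we have $\EE_w[Z_N]\ge cH_N$ for $|w|\le L$ and $N\ge3$. The same lemma gives $n_0$ with $\PP(|W^{(n_0)}|\le L)>0$. The Markov property at station $n_0$ now proves \eqref{eq:order}. In particular, $Z_\infty$ is almost surely finite when the series converges.

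Suppose that $H_N\to\infty$. The Markov property gives
\[
\EE_w[Z_N^2]\le\EE_w[Z_N]\Big(1+2\sup_{w'}\EE_{w'}[Z_N]\Big)\le CH_N^2 .
\]
For $|w|\le L$, the Paley--Zygmund inequality shows that $\PP_w(Z_N\ge\EE_w[Z_N]/2)$ is bounded away from zero. Hence $\PP_w(Z_\infty=\infty)>0$. By the first part of Lemma \ref{lem:lower}, this holds for every $w$. The event $\{Z_\infty=\infty\}$ is invariant under finite permutations of the independent and identically distributed vectors $S^{(i)}$. By the Hewitt--Savage zero--one law it has $\PP_w$-probability one. Averaging over $W^{(0)}$ finishes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Erlang Service Times}

Let $r=2$ and suppose that the customers enter a station a time $g$ apart. The joint density of a positive overlap time $o$ and the next gap $g'$ is
\[
f(g+o)f(o+g')+f(o)f(g+o+g'),
\]
where the second term corresponds to overtaking. For $f(s)=\mu^2se^{-\mu s}$, the integral over $o$ equals $\frac\mu2\Gb(g)\Gb(g')$. Since $\frac\mu2\int_0^\infty\Gb(g)^2dg=5/8$, equation \eqref{eq:transfer} gives
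\[
\PP\left(O^{(1)}>0,\dots,O^{(N)}>0\right)=\EE\big[\Gb(\Delta)\big]\left(\frac58\right)^{N-1}.
\]
Thus $\rho=5/8>1/2$, in agreement with Theorem \ref{thm:consec}.

\subsection{Pareto Service Times}

Let $r=3$ and $\Gb(t)=t^{-\kappa}$ for $t\ge1$. Table \ref{tab:pareto} follows from \eqref{eq:order} by computing the two truncated moments. Three customers overlap infinitely often exactly when $\kappa\ge2$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|}
\hline
Index & Order of $a(n)$ & Order of $q(n)$ & Order of $\EE[Z_N]$\\ \hline
$\kappa>2$ & $n^{1/2}$ & $n^{-1/2}$ & $\log N$\\ \hline
$\kappa=2$ & $(n\log n)^{1/2}$ & $(n\log n)^{-1/2}$ & $\log\log N$\\ \hline
$1<\kappa<2$ & $n^{1/\kappa}$ & $n^{-1/\kappa}$ & $1$\\ \hline
$\kappa=1$ & $n$ & $n^{-1}\log n$ & $1$\\ \hline
$0<\kappa<1$ & $n^{1/\kappa}$ & $n^{-1}$ & $1$\\ \hline
\end{tabular}
\caption{Overlaps of three customers with Pareto service times.}
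\label{tab:pareto}
\end{table}

\subsection{Arbitrarily Heavy Tails}

In the Pareto family, heavy tails separate three customers permanently. This is not true in general. The next example uses widely spaced atoms, in the spirit of Shepp's recurrent random walks with large steps \cite{shepp}, although here the walk is transient.

\begin{proposition}\label{prop:heavy}
Let $r=3$ and let $\varepsilon(t)$ decrease to $0$ as $t\to\infty$. There is a service distribution with $\Gb(t)\ge\varepsilon(t)$ for all large $t$ such that, almost surely, the customers overlap at infinitely many stations and $|W^{(n)}|\to\infty$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:heavy}.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have found the joint distribution of the overlap times of any group in an exponential infinite server tandem queue, which proves the conjecture of Gao and Pender. For identical general stations, we have obtained the asymptotics of the joint tail in two regimes, under the assumptions of Section \ref{sec:gen}. For identical non-deterministic stations, we have determined when a group meets infinitely often.

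Several questions remain. Sections \ref{sec:gen} and \ref{sec:inf} assume identical stations, and it would be useful to have a version of Theorem \ref{thm:criterion} in which the distribution changes along the line. Our arguments also rely on customers moving independently. They do not cover dependent service times or stations with finitely many servers, two further problems raised in \cite{gp}.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:upper}}\label{app:upper}

We use Esseen's inequality \cite{esseen}. For any real random variable $Y$ and $s>0$,
\begin{equation}\label{eq:esseen}
\sup_t\PP(t\le Y\le t+s)\le Cs\int_{-1/s}^{1/s}\big|\EE e^{\mathrm i\omega Y}\big|\,d\omega ,
\end{equation}
with an absolute constant. The next lemma is also a form of Esseen's argument. The idea of estimating concentration at a small scale through a larger scale appears in G\"otze and Zaitsev \cite{gz}. Here the small scale is a random service time, and we must average over it.

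\begin{lemma}\label{lem:window}
Let $\Pi$ be a nonzero finite measure on $(0,\infty)$ and let $s>0$. Put
\[
\Psi(\omega)=\int(1-\cos\omega z)\,\Pi(dz),\qquad \chi=\int\big(1\wedge(z/s)^2\big)\,\Pi(dz).
\]
For every interval $J$ of length $1/s$, we have $\int_Je^{-\Psi(\omega)}d\omega\le C/(s\sqrt\chi)$, with an absolute constant.
\end{lemma}

\begin{proof}
We use the elementary inequality
\begin{equation}\label{eq:cos}
1-\cos(u+v)\le2(1-\cos u)+2(1-\cos v).
\end{equation}
If $\omega_0$ minimizes $\Psi$ on the closure of $J$, then $\Psi(\omega-\omega_0)\le4\Psi(\omega)$ for $\omega\in J$. Combining this with Jensen's inequality for the probability measure $\chi^{-1}(1\wedge(z/s)^2)\Pi(dz)$, we obtain
\[
\int_Je^{-\Psi}\le\int_{-1/s}^{1/s}e^{-\Psi/4}
\le\sup_{z>0}\int_{-1/s}^{1/s}\exp\left(-\frac{\chi\,(1-\cos\omega z)}{4\,(1\wedge(z/s)^2)}\right)d\omega .
\]
If $z\le s$, the integrand is at most $e^{-\chi s^2\omega^2/12}$, because $1-\cos u\ge u^2/3$ for $|u|\le1$. If $z>s$, the range of integration is covered by at most $2z/s$ periods of the integrand, and each contributes at most $C/(z\sqrt\chi)$. Both cases give the stated bound.
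\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Let $S'$ be an independent copy of $S$, and put
\[
X=|S-S'|,\qquad\psi(\omega)=\EE[1-\cos\omega X],\qquad Q_n(s)=\sup_t\PP(t\le\Sigma_n\le t+s).
\]
Since $|\EE e^{\mathrm i\omega S}|^2=1-\psi(\omega)$, inequality \eqref{eq:esseen} gives
\begin{equation}\label{eq:Q}
Q_n(s)\le Cs\int_{-1/s}^{1/s}e^{-n\psi(\omega)/2}\,d\omega .
\end{equation}
The constants below depend only on $G$.

\medskip\noindent\emph{Step 1: Replacing $S$ by $X$.}
Choose $s_0>0$ with $\PP(S'\le s_0)\ge1/2$ and $x_0>0$ with $\PP(X\ge x_0)>0$. On $\{S'\le s_0\}$ we have $S\le X+s_0$. The function $Q_n$ is nondecreasing and subadditive. Conditioning on the last service time therefore gives
\[
\beta_n\le\EE[Q_n(S)]\le2\,\EE[Q_n(X+s_0)]\le2\,\EE[Q_n(X);X>0]+2Q_n(s_0).
\]
Also $Q_n(s_0)\le\lceil s_0/x_0\rceil Q_n(x_0)\le C\,\EE[Q_n(X);X>0]$. Hence
\begin{equation}\label{eq:reduce}
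\beta_n\le C\,\EE[Q_n(X);X>0].
\end{equation}
In the same way, $\frac12\EE[(S\wedge t)^2]\le2\,\EE[(X\wedge t)^2]+2s_0^2$. For $t\ge a(\sqrt2)$, the expectation on the right is bounded below by a positive constant. Thus
\begin{equation}\label{eq:compare}
\EE[1\wedge(X/t)^2]\ge c\,\nu(t),\qquad t\ge a(\sqrt2).
\end{equation}

Put $b=a(\sqrt n)$, so that $\nu(b)=n^{-1/2}$, and let $J_k=[k/b,(k+1)/b)$ for $k\in\mathbb Z$. Lemma \ref{lem:window} and \eqref{eq:compare} give
\begin{equation}\label{eq:J}
\int_{J_k}e^{-n\psi/4}\le\frac{Cn^{-1/4}}{b}\qquad\text{for every }k.
\end{equation}
For a Borel set $B\subset(0,\infty)$, let $T_B(s)=\PP(X\in B,\ X\ge s)$. We have $\PP(X\in B,\ T_B(X)\le u)\le u$ for all $u\ge0$, and therefore
\begin{equation}\label{eq:quant}
\EE\big[T_B(X)^{-1/2};X\in B\big]\le\int_0^{\PP(X\in B)}u^{-1/2}du=2\,\PP(X\in B)^{1/2}.
\end{equation}
Let $V(s)=\EE[X^2;X\le s]$. We split the expectation in \eqref{eq:reduce} over the three sets
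\[
B_1=(b,\infty),\quad B_2=\{0<s\le b:V(s)\ge b^2/n\},\quad B_3=\{0<s\le b:V(s)<b^2/n\}.
\]

\medskip\noindent\emph{Step 2: Large values.}
By \eqref{eq:Q} and Lemma \ref{lem:window}, $Q_n(s)\le C(nT_{B_1}(s))^{-1/2}$ for $s\in B_1$. Since $X\le\max(S,S')$, we have $\PP(X>b)\le2\nu(b)=2n^{-1/2}$. Now \eqref{eq:quant} gives
\[
\EE[Q_n(X);X\in B_1]\le Cn^{-3/4}.
\]

\medskip\noindent\emph{Step 3: Intermediate values.}
For $s\in B_2$ and $|\omega|\le1/s$, we have $\psi(\omega)\ge\omega^2V(s)/3\ge\omega^2b^2/(3n)$. By \eqref{eq:Q} and \eqref{eq:J},
\[
Q_n(s)\le Cs\sum_{k\in\mathbb Z}\Big(\sup_{\omega\in J_k}e^{-\omega^2b^2/12}\Big)\int_{J_k}e^{-n\psi/4}\le Cn^{-1/4}\,\frac sb .
\]
Since $\EE[1\wedge(X/b)]\le2q(\sqrt n)$, it follows that
\[
\EE[Q_n(X);X\in B_2]\le Cn^{-1/4}q(\sqrt n).
\]

\medskip\noindent\emph{Step 4: Small values.}
The set $B_3$ is an initial interval of $(0,b]$, so monotone convergence gives $\EE[X^2;X\in B_3]\le b^2/n$. Let $\psi_3(\omega)=\EE[1-\cos\omega X;X\in B_3]$, so that $\psi_3\le\psi$. If $|\omega-\omega'|\le1/b$, then \eqref{eq:cos} gives
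\[
\psi_3(\omega')\le2\psi_3(\omega)+(\omega-\omega')^2\,\EE[X^2;X\in B_3]\le2\psi_3(\omega)+\frac1n .
\]
Consequently $\sup_{J_k}e^{-n\psi_3/4}\le e^{1/8}\,b\int_{J_k}e^{-n\psi_3/8}$. Together with \eqref{eq:J}, this gives
\[
\int_{J_k}e^{-n\psi/2}\le\Big(\sup_{J_k}e^{-n\psi_3/4}\Big)\int_{J_k}e^{-n\psi/4}\le Cn^{-1/4}\int_{J_k}e^{-n\psi_3/8}.
\]
Let $s\in B_3$. Since $s\le b$, the intervals $J_k$ that meet $[-1/s,1/s]$ lie in $[-2/s,2/s]$. Sum over them and apply Lemma \ref{lem:window} to $n\psi_3/8$. We obtain
\[
Q_n(s)\le Cn^{-1/4}\,s\int_{-2/s}^{2/s}e^{-n\psi_3/8}\le Cn^{-1/4}\big(nT_{B_3}(s)\big)^{-1/2}.
\]
By \eqref{eq:quant}, $\EE[Q_n(X);X\in B_3]\le Cn^{-3/4}$.

\medskip
Finally, \eqref{eq:q} gives $n^{-3/4}\le n^{-1/4}q(\sqrt n)\le n^{-1/2}$. Adding the three contributions in \eqref{eq:reduce} proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:consec}}\label{app:consec}

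Let $U$ be an open subset of $\RR^{r-1}$, and let $C_0(U)$ be the space of continuous functions on $U$ that vanish at its boundary and at infinity. A positive operator $T$ on $C_0(U)$ is irreducible if, for each nonzero $\phi\ge0$ and each $w\in U$, some $T^n\phi(w)$ is positive. We use the following form of the Krein--Rutman theorem, see \cite[Chapter V]{schaefer} and \cite{depagter}.

\begin{quote}
If $T$ is compact, positive and irreducible, then its spectral radius $\rho$ is positive and is an algebraically simple eigenvalue. It has a strictly positive eigenfunction and a finite positive left eigenmeasure that charges every nonempty open set. Every eigenvalue of modulus $\rho$ is $\rho$ times a root of unity.
\end{quote}

\begin{proof}[Proof of part 1]
Write $K=K_x$ and $U=\{w:|w|<s^*-x\}$. We extend functions on $U$ by zero. For bounded measurable $\phi$,
\[
K\phi(w)=\int_{(x,\infty)^r}\phi(\Lambda(y))\prod_{j=1}^rf(y_j+w_j)\,dy .
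\]
It follows that $|K\phi(w)|\le\|\phi\|_\infty\Gb(x+|w|)$ and
\[
|K\phi(w)-K\phi(w')|\le\|\phi\|_\infty\sum_{j=1}^r\|f(\cdot+w_j)-f(\cdot+w_j')\|_{L^1}.
\]
Translation is continuous in $L^1$. By the Arzel\`a--Ascoli theorem, $K$ maps the unit ball of bounded functions into a compact subset of $C_0(U)$. In particular $K1\in C_0(U)$, and $K$ is compact on $C_0(U)$.

Fix $0<R<s^*-x$ and let $f_0=(f\wedge1)\mathbf 1_{(x+R,\infty)}$, which has positive integral. If $|w|\le R$ and all service times exceed $x+R$, then $O^{(1)}>x$. In the random walk coordinates, the step measure of $K$ from such a $w$ therefore dominates the measure with density
\[
z\longmapsto\int f_0(t)\prod_{j<r}f_0(t+z_j)\,dt .
\]
This function is continuous, and it is positive at $z=0$. So all sufficiently small steps have positive density throughout the convex ball $\{|w|\le R\}$. Any two points of $U$ lie in the interior of such a ball, and they can be joined there by $n$ small steps for every large $n$. Hence, for nonzero $\phi\ge0$ in $C_0(U)$ and $w\in U$, we have $K^n\phi(w)>0$ for all large $n$. Every power of $K$ is therefore irreducible.

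Let $\rho$, $\phi_0$ and $\eta$ be the eigenvalue, eigenfunction and eigenmeasure given by the Krein--Rutman theorem, with $\eta(\phi_0)=1$. If $K$ had another eigenvalue of modulus $\rho$, then $\rho^p$ would be a multiple eigenvalue of $K^p$ for some $p$. This contradicts the same theorem applied to $K^p$. By compactness, there is $\theta\in(0,1)$ such that
\[
K^N1=K^{N-1}(K1)=\rho^{N-1}\big(\eta(K1)\,\phi_0+O(\theta^N)\big)
\]
uniformly. By \eqref{eq:transfer}, the stated expansion holds with $C=\rho^{-1}\eta(K1)\,\EE[\phi_0(W^{(0)})]$. This constant is positive, because $\PP(O^{(1)}>x)>0$ implies $\PP(W^{(0)}\in U)>0$. Finally, $\|K^{n+1}\|\le r\beta_n^{r-1}\to0$ by \eqref{eq:upper} and Lemma \ref{lem:upper}, so $\rho<1$.
\end{proof}

\begin{proof}[Proof of part 2]
Let $x=0$ and suppose that $h$ is nondecreasing. Start from $w\in U$, condition on $O^{(1)}>0$, and let the last customer enter station $1$ at time $0$. Let $\mathcal E_l$ be the event that the first $l$ service completions of the group all occur at station $1$. Then $\mathcal E_1$ is certain, and $\mathcal E_r=\{O^{(2)}>0\}$ up to a null set.

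On $\mathcal E_l$, with $1\le l<r$, condition on the history up to the time $t$ of the $l$th completion. The residual service times are independent. If the elapsed service times are $e_1,\dots,e_r$, then customer $j$ finishes next with probability
\begin{equation}\label{eq:hazard}
\int_0^{s^*-\max_k e_k} h(e_j+s)\prod_{k=1}^r\frac{\Gb(e_k+s)}{\Gb(e_k)}\,ds .
\end{equation}
The $r-l$ customers in station $1$ have $e_j\ge t$, and the $l$ customers in station $2$ have $e_j\le t$. So each of the former is at least as likely to finish next as each of the latter. Hence $\PP(\mathcal E_{l+1}\mid\mathcal E_l)\ge(r-l)/r$. The product of these bounds is $\gamma_r$, and we obtain
\[
K^21\ge\gamma_r\,K1 .
\]
Iteration gives $K^N1\ge\gamma_r^{N-1}K1$, which is the inequality for finite $N$. Integration against $\eta$ gives $\rho\ge\gamma_r$.

Suppose that $\rho=\gamma_r$. The continuous nonnegative function $K^21-\gamma_rK1$ then has zero integral against $\eta$, so it vanishes on $U$. In particular, $\PP(\mathcal E_2)=(r-1)/r$ when $w=0$. In that case, at the first completion time $t$, one elapsed time is $0$ and the others equal $t$. By \eqref{eq:hazard}, there is $t\in(0,s^*)$ such that $h(t+s)=h(s)$ for almost every $s\in(0,s^*-t)$. Since $\int_0^th<\infty$ and $\int_0^{s^*}h=\infty$, this periodicity forces $s^*=\infty$. A monotone function that is periodic almost everywhere on $(0,\infty)$ is constant, so $G$ is exponential.

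If $h$ is nonincreasing, the comparison in \eqref{eq:hazard} is reversed. The same argument gives $K^21\le\gamma_rK1$ and the same equality case.
\end{proof}

\subsection{Proof of Theorem \ref{thm:far}}\label{app:far}

We use Stone's local limit theorem \cite{stone}. Let $R_n$ be a random walk in $\RR^d$ whose steps have mean zero and finite covariance matrix $\Gamma$. Suppose that their characteristic function has modulus less than one away from the origin, and let $\varphi$ be the centered normal density with covariance $\Gamma$. Then, for each $\delta>0$,
\[
n^{d/2}\,\PP\big(R_n\in z+[0,\delta)^d\big)-\delta^d\varphi(z/\sqrt n)\longrightarrow0\quad\text{uniformly in }z.
\]

\begin{proof}
Since $G$ is nonlattice, the theorem applies to the lead vector with $d=r-1$. The matrix $\Gamma$ has diagonal entries $2\sigma^2$ and other entries $\sigma^2$. Its determinant is $r\sigma^{2d}$, so $\varphi(0)=r^{-1/2}(2\pi\sigma^2)^{-d/2}$.

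For $F\ge0$, let $\|F\|_*$ be the sum of the suprema of $F$ over the unit cubes of the integer grid. Stone's theorem gives
\[
n^{d/2}\,\EE_w\big[F(W^{(n-1)})\big]\le C\|F\|_*\qquad\text{for all }w\text{ and }n\ge1 .
\]
If $\|F\|_*<\infty$ and $F$ is continuous almost everywhere, then approximation by step functions shows that the left side tends to $\varphi(0)\int F$, uniformly for bounded $w$.

We apply this to $F_x(w)=\prod_j\Gb(x+w_j)$. Up to a null set, $\mathcal W$ is the disjoint union of the $r$ cones $\{w_j=0\}$. On each cone the remaining leads are coordinates with unit Jacobian. Thus $F_x$ is continuous almost everywhere, and
\[
\int F_x=r\,\Gb(x)\big(\EE[(S-x)^+]\big)^{r-1}.
\]
Each $w_j$ varies by at most $2$ on a unit cube, so
\[
\|F_x\|_*\le\int\prod_j\Gb(w_j-2)\,dw=r(2+\EE[S])^{r-1}<\infty.
\]
By \eqref{eq:spread}, $\PP_w(O^{(1)}>0,\ |W^{(1)}|>L)\le\min(F_0(w),r\Gb(L))$. The $\|\cdot\|_*$ norm of this bound tends to zero as $L\to\infty$, by dominated convergence. Using \eqref{eq:one}, we conclude the following.
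\begin{enumerate}
\item[(a)] $n^{d/2}\,\PP_w(O^{(n)}>0)\le C$ for all $w$ and $n$.
\item[(b)] $n^{d/2}\,\PP_w(O^{(n)}>x)\to\Phi(x)$, uniformly for $|w|\le L$.
\item[(c)] $n^{d/2}\,\PP_w(O^{(n)}>0,\ |W^{(n)}|>L)\le\epsilon_L$ for all $w$ and $n$, where $\epsilon_L\to0$.
\end{enumerate}

Consider the normalized probability in the theorem, and apply the Markov property at stations $i_0,\dots,i_{m-1}$. By (a) and (c), adding the restrictions $|W^{(i_\ell)}|\le L$ for $0\le\ell\le m$ changes it by at most a constant times $\epsilon_L+\PP(|W^{(0)}|>L)$. By (b) and (c), every limit point of the restricted quantity lies between
\[
\PP(|W^{(0)}|\le L)\prod_{\ell=1}^m\big(\Phi(x_\ell)-\epsilon_L\big)^+\qquad\text{and}\qquad\prod_{\ell=1}^m\Phi(x_\ell).
\]
Letting $L\to\infty$ proves the theorem.
\end{proof}

\subsection{Proof of Proposition \ref{prop:heavy}}\label{app:heavy}

\begin{proof}
We may assume that $\varepsilon(t)\ge1/t$ for large $t$. Let $\delta_1=1$ and $\delta_{k+1}=\frac14\delta_ke^{-1/\delta_k}$. Choose positive numbers $y_k\uparrow\infty$ with $\varepsilon(y_k)\le\delta_{k+1}$ and, for $k\ge2$, with $y_{k-1}^2\le\delta_ky_k^2$. Let $\PP(S=y_k)=\delta_k-\delta_{k+1}$. For $y_k\le t<y_{k+1}$ we have $\Gb(t)=\delta_{k+1}\ge\varepsilon(t)$.

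Let $k\ge2$ and $1/\delta_k\le n\le1/(2\delta_{k+1})$. Put $t=2y_k\sqrt{n\delta_k}$, so that $t\ge y_k$. Then
\[
\nu(t)\le\frac{y_{k-1}^2+\delta_ky_k^2}{t^2}+\delta_{k+1}\le\frac1n .
\]
Hence $a(n)\le t$ and $q(n)\ge\delta_ky_k/t=\frac12\sqrt{\delta_k/n}$. The sum of $q(n)^2$ over this range of $n$ is at least
\[
\frac{\delta_k}{4}\log\frac{\delta_k}{4\delta_{k+1}}=\frac14 .
\]
The ranges are disjoint, so Theorem \ref{thm:criterion} gives infinitely many overlaps.

For the last claim we use the notation of Appendix \ref{app:upper}. Fix $s$ so large that $V(s)>0$. For $|\omega|\le1/s$,
\[
e^{-n\psi(\omega)/2}\le e^{-n\omega^2V(s)/12}\,e^{-n\psi(\omega)/4}.
\]
For large $n$ we have $\nu(\sqrt n)\ge\Gb(\sqrt n)\ge n^{-1/2}$. By Lemma \ref{lem:window} and \eqref{eq:compare}, the integral of $e^{-n\psi/4}$ over any interval of length $n^{-1/2}$ is at most $Cn^{-3/4}$. Summing over such intervals in \eqref{eq:Q} gives $Q_n(s)\le C_sn^{-3/4}$. Conditioning on the departure time of one customer, we obtain
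\[
\sup_w\PP_w\big(|W^{(n)}|\le s/2\big)\le Q_n(s)^2\le C_s^2\,n^{-3/2}.
\]
Since $s$ is arbitrarily large, the Borel--Cantelli lemma shows that $|W^{(n)}|\to\infty$ almost surely.
\end{proof}

\end{document}
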